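\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Lon}{\L_{\mathrm{on}}}
\newcommand{\Loff}{\L_{\mathrm{off}}}
\newcommand{\Lall}{\L_{\mathrm{all}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\hX}{\widehat{\mathbf{X}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\renewcommand{\S}{\mathbf{S}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
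\newcommand{\hu}{\hat{\mathbf{u}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\y}{\mathbf{y}}

\begin{document}
\title{The cost of online matrix denoising for operator norm loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeb found the optimal singular value shrinker for operator norm loss in the spiked model. We ask whether its loss can be reached online, with each of the $n$ columns denoised before the next is seen. For a fixed-rank signal with iid columns in Gaussian noise, we find the exact optimal asymptotic loss among online estimators whose rank or squared Frobenius norm is $o(n)$. For a detectable rank one signal, it equals Leeb's loss if and only if the aspect ratio exceeds $1$ and the signal passes a second, explicit threshold. The largest possible ratio of the two losses is $1.2477\ldots$. For rank one signals we also find the optimal loss at each fixed output rank and, for aspect ratios below $1$, the sharp second-order term at strong signal among all online estimators. The lower bounds are for Gaussian signals with uniformly random principal components.
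\end{abstract}

\section{Introduction}

Suppose a low-rank $p$-by-$n$ matrix $\X$ is to be recovered from $\Y=\X+\G$, where $\G$ is white Gaussian noise. The standard method is \emph{singular value shrinkage} \cite{shabalin}, \cite{nadakuditi}, \cite{gavish}. In the \emph{spiked model} \cite{johnstone}, where the rank is fixed and $p/n\to\gamma$, its error can be computed exactly. Leeb \cite{leeb}, building on Gavish and Donoho \cite{gavish}, found the shrinker that minimizes the operator norm loss $\|\hX-\X\|_{\op}$.

Leeb also showed that for iid columns his shrinker approaches the best linear predictor when $\gamma=0$. That predictor needs the true principal components, but it treats each column on arrival. The shrinker must wait for the whole matrix. This suggests a possible strengthening of his theorem: for $\gamma>0$, can the same loss be reached \emph{online}, when column $j$ must be estimated from columns $1,\dots,j$? The first columns then have to be denoised before the signal is even detectable.

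We answer this for online estimators whose rank or squared Frobenius norm is $o(n)$. We construct an estimator that does not need the signal strengths, and prove a matching lower bound for Gaussian signals with uniformly random principal components. For one component of strength $t>\gamma^{1/4}$, the optimal squared loss is
\begin{align}
\label{eq-main}
\max\left\{\frac{\gamma(t^2+1)}{t^2+\gamma},\ \frac{t^2+\gamma+\gamma\log(t^4/\gamma)}{t^2+1}\right\}.
\end{align}
Deleting the logarithm gives the squared loss in \cite{leeb}. When $\gamma>1$ and $t$ is large enough, the first term dominates, and working online costs nothing. In the same rank one model we show that bounded online loss needs output rank at least of order $\log t$, and that for $\gamma\le1$ and $t\ge5$ no online estimator of any rank reaches Leeb's loss.

The closest earlier work is of three kinds. Dobriban, Leeb and Singer \cite{dobriban} derive optimal coefficients for predicting one new column in mean squared error, and Miolane \cite{miolane} finds the offline Bayes risk for Frobenius loss. Online and streaming PCA \cite{boutsidis}, \cite{karnin}, \cite{moses}, \cite{dey} aims to approximate the data or its principal subspace; the guarantees in \cite{karnin} are in operator norm, but do not concern the limiting error in $\X$. Finally, the $2$-by-$2$ problem solved in \cite{leeb} is a case of Parrott's completion theorem \cite{parrott}. Its causal version is Arveson's distance formula \cite{arveson}, which underlies $H^\infty$ filtering (see also \cite{hassibi}). The expression \eqref{eq-mu} below is modeled on Arveson's formula, although our proofs do not invoke it. We know of no earlier determination of the exact online operator norm loss.

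Section \ref{sec-prelim} sets up the model and recalls known results. Section \ref{sec-online} gives the optimal loss and the estimator, and compares them with \cite{leeb}. Section \ref{sec-rank} treats fixed and unrestricted output rank. The proofs are in Section \ref{sec-proofs}, and Section \ref{sec-conclusion} concludes.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Model and estimation problem}

We use the model with iid columns from Section 4 of \cite{leeb}. The observations are
\begin{align}
Y_j=X_j+G_j\in\R^p,\qquad X_j=\sum_{k=1}^r t_kz_{jk}\u_k,\qquad j=1,2,\dots
\end{align}
The $\u_k$ are orthonormal and $t_1>\dots>t_r>0$ are fixed. The $z_{jk}$ are iid and sub-Gaussian, with mean $0$ and variance $1$. The $G_j$ are iid $N(0,I_p)$ and independent of the signal. We put $\X=[X_1,\dots,X_n]/\sqrt n$, and define $\Y$, $\G$ and $\hX$ from their columns in the same way. The \emph{Gaussian model} is the case where the $z_{jk}$ are normal and $(\u_1,\dots,\u_r)$ is an independent, uniformly distributed frame.

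Throughout, $n\to\infty$ and $p/n\to\gamma\in(0,\infty)$. Limits of random variables are in probability, and ``whp'' means with probability tending to $1$. The \emph{loss} is $\|\hX-\X\|_{\op}$.

An estimator is \emph{online} if each $\widehat X_j$ is a function of $Y_1,\dots,Y_j$ and an independent random seed. It may depend on $n$, $p$, $r$ and $\gamma$, and its memory is not restricted. An estimator is \emph{thin} if
\begin{align}
\min\{\operatorname{rank}\hX,\ \|\hX\|_{\Fr}^2\}/n\to0.
\end{align}

\begin{rmk}
The shrinkers of \cite{leeb} have rank at most $r$ and are thin. So is any estimator whose average squared error per entry, $(np)^{-1}\sum_j\|\widehat X_j-X_j\|^2$, tends to zero.
\end{rmk}

\subsection{Asymptotics of the spiked model}

We measure time in units of $n$ columns. For $\tau>0$ let $\S_\tau=n^{-1}\sum_{j\le\tau n}Y_jY_j^T$, with eigenvalues $\lambda_1(\tau)\ge\lambda_2(\tau)\ge\cdots$ and unit eigenvectors $\hu_1(\tau),\hu_2(\tau),\dots$. A component of strength $t$ becomes detectable at time $\tau_*=\gamma/t^4$. For $\tau>\tau_*$ define
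\begin{align}
\label{eq-sines}
s^2(\tau)=\frac{\gamma(t^2+1)}{t^2(\tau t^2+\gamma)},\qquad
\tilde s^2(\tau)=\frac{t^2+\gamma/\tau}{t^2(t^2+1)},
\end{align}
and let $s=\tilde s=1$ on $[0,\tau_*]$. Both functions are continuous and nonincreasing. Put $c=\sqrt{1-s^2}$ and $\tilde c=\sqrt{1-\tilde s^2}$. Substitution shows that
\begin{align}
\label{eq-cc}
\tilde c^2=\frac{t^2c^2}{1+t^2c^2}.
\end{align}
A subscript $k$ on these functions means that $t=t_k$.

\begin{prop}
\label{prop-spiked}
Fix $\tau>0$ and set $t_{r+1}=0$. If $k\le r+1$ and $\tau t_k^4\le\gamma$, then $\lambda_k(\tau)\to(\sqrt\tau+\sqrt\gamma)^2$. If $\tau t_k^4>\gamma$, then
\begin{align}
\label{eq-lambda}
\lambda_k(\tau)\to(1+t_k^2)(\tau+\gamma/t_k^2)=(\sqrt\tau+\sqrt\gamma)^2+(t_k\sqrt\tau-\sqrt\gamma/t_k)^2,
\end{align}
and $\la\hu_k(\tau),\u_l\ra^2\to\delta_{kl}\,c_k^2(\tau)$ for $1\le l\le r$.
\end{prop}

This is the result of \cite{paul}, \cite{benaych}, applied to the first $\lfloor\tau n\rfloor$ columns, which have aspect ratio $\gamma/\tau$.

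\subsection{The offline loss of \cite{leeb}}

By Theorem 3.1 of \cite{leeb}, the best estimator that reweights the top $r$ singular components of $\Y$ has limiting loss $\max_k\Loff(t_k)=\Loff(t_1)$, where
\begin{align}
\label{eq-off}
\Loff(t)^2=t^2\max\{s^2(1),\ \tilde s^2(1)\}.
\end{align}

\section{Optimal online denoising}
\label{sec-online}

\subsection{The optimal loss}

The online loss replaces the second term in \eqref{eq-off} by its time average, and leaves the first term unchanged:
\begin{align}
\Lon(t)^2=t^2\max\left\{s^2(1),\ \int_0^1\tilde s^2(\tau)\,d\tau\right\}.
\end{align}
Integrating \eqref{eq-sines} shows that this equals \eqref{eq-main} when $t>\gamma^{1/4}$. Otherwise $\Lon(t)=\Loff(t)=t$.

\begin{thm}
\label{thm-main}
Let $\L=\max_{1\le k\le r}\Lon(t_k)$.
\begin{enumerate}
\item[(a)] For each integer $M\ge2$ there is an online estimator of rank at most $rM$, not depending on $t_1,\dots,t_r$, whose loss is at most $\L+C/M$ whp. Here $C$ depends only on $\gamma,t_1,\dots,t_r$.
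\item[(b)] In the Gaussian model, for each $\varepsilon>0$, every thin online estimator has loss at least $\L-\varepsilon$ whp, even if it knows $t_1,\dots,t_r$.
\end{enumerate}
\end{thm}

The two parts are proved in Sections \ref{proof-upper} and \ref{proof-lower}.

\subsection{The estimator}
\label{sec-estimator}

The estimator is a sum over components. We describe the term for one component with $\tau_*<1$, and drop the index $k$. Define
\begin{align}
N(\tau)=1-\int_\tau^1\tilde c^2=\tau+\int_\tau^1\tilde s^2,\qquad0\le\tau\le1.
\end{align}
Choose \emph{update times} $\tau_*<\theta_1<\dots<\theta_m<1$, and set $\theta_0=0$ and $\theta_{m+1}=1$. Let
\begin{align}
\label{eq-mu}
\mu=\mu(\theta)=\max_{0\le i\le m}s^2(\theta_i)\,N(\theta_{i+1}).
\end{align}
For $\tau>\theta_1$, choose the sign of $\hu(\tau)$ so that $\la\hu(\tau),\hu(\theta_1)\ra\ge0$. Put $J_i=1/s^2(\theta_i)$, $\bb_0=0$ and $\bb_i=c(\theta_i)\hu(\theta_i)$. The output directions and the scores are
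\begin{align}
\label{eq-wz}
\w_i=\frac{J_i\bb_i-J_{i-1}\bb_{i-1}}{J_i-J_{i-1}},\qquad
\hat z_j=\frac{t\,c(\tau)}{1+t^2c^2(\tau)}\la\hu(\tau),Y_j\ra\quad\text{with }\tau=\frac{j-1}{n}.
\end{align}
The scores correspond to the out-of-sample predictor of \cite{dobriban}. For $1\le i\le m$ let
\begin{align}
\label{eq-intervals}
I_i=\{\tau\in[0,1]:\ \mu J_{i-1}<N(\tau)\le\mu J_i\}.
\end{align}
The component contributes $t\hat z_j\w_i$ to $\widehat X_j$ if $(j-1)/n\in I_i$, and zero if $(j-1)/n$ lies in no $I_i$. Since $\mu J_{i-1}\ge N(\theta_i)$ and $N$ is nondecreasing, $I_i\subset(\theta_i,1]$. The rule is therefore online. Any component may also be omitted, in which case we set $m=0$ and $\mu=1$.

\begin{prop}
\label{prop-estimator}
The loss of this estimator converges to $\max_kt_k\sqrt{\mu_k}$.
\end{prop}

\begin{rmk}
For $i\ge2$, $\w_i$ isolates what was learned between two updates. It is a poor estimate of $\u$ when the updates are close, but the errors $\u-\w_i$ are asymptotically orthogonal, so they do not add up in operator norm. With a single update at time $1$, \eqref{eq-wz} would give $\w_1=\hu/c$. This is the same factor $1/c$ that appears in Leeb's singular value $t\tilde c/c$ for $\gamma\le1$.
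\end{rmk}

\subsection{Comparison with the shrinker from \cite{leeb}}

\begin{prop}
\label{prop-compare}
Let $t>\gamma^{1/4}$. Then $\Lon(t)\ge\Loff(t)$, with equality if and only if $\gamma>1$ and $t\ge t_*(\gamma)$. Here $t_*(\gamma)$ is the unique root above $\gamma^{1/4}$ of
\begin{align}
\label{eq-threshold}
(\gamma-1)(t^4-\gamma)=\gamma(t^2+\gamma)\log(t^4/\gamma).
\end{align}
Moreover, if $\omega e^{\omega}=1/e$, then
\begin{align}
\max_{\gamma,\,t}\frac{\Lon(t)}{\Loff(t)}=\sqrt{1+2\omega}=1.2477\ldots,
\end{align}
and the maximum is attained at $\gamma=1$, $t^2=e^{1+\omega}$.
\end{prop}

For example, $t_*(2)\approx3.07$ and $t_*(4)\approx2.31$. The bound on the ratio carries over to rank $r$ by taking maxima over $k$.

\begin{rmk}
Unlike $\Loff$, the function $\Lon$ need not be monotone. At $\gamma=1$ it rises to $1.2477\ldots$ and then falls to $1$. The online loss can thus be set by a component other than the strongest.
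\end{rmk}

\section{Fixed and unrestricted output rank}
\label{sec-rank}

In this section $r=1$ and $t>\gamma^{1/4}$, and estimators may depend on $t$. Leeb's estimator then has rank one. The next result gives the exact price of a rank constraint online.

\begin{thm}
\label{thm-rank}
For $m\ge1$ let $\L_m(t)^2=t^2\min\{\mu(\theta):0\le\theta_1\le\dots\le\theta_m\le1\}$, and let $\varepsilon>0$. Some online estimator of rank at most $m$ has loss at most $\L_m(t)+\varepsilon$ whp. In the Gaussian model, every online estimator of rank at most $m$ has loss at least $\L_m(t)-\varepsilon$ whp. Furthermore,
\begin{align}
\label{eq-rank}
\L_m(t)^2\ge\gamma\left((1+t^2/\gamma)^{1/(m+1)}-1\right),
\end{align}
and the ratio of the two sides tends to $1$ as $t\to\infty$ with $m$ and $\gamma$ fixed.
\end{thm}

In particular $\L_1(t)\sim\gamma^{1/4}\sqrt t$, whereas $\Loff(t)^2\le\max\{1,\gamma\}$. Bounded online loss requires rank at least of order $\log t$.

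At the other extreme we drop thinness. In the Gaussian model, let $\Lall(t)$ be the infimum of the numbers $L$ for which some online estimator has loss at most $L$ whp. For $\tau>\tau_*$ put
\begin{align}
\eta(\tau)=\frac{\sqrt{t^2+1}}{t^2\sqrt\tau-\sqrt\gamma}.
\end{align}

\begin{thm}
\label{thm-all}
For every $\tau\in(\tau_*,1)$,
\begin{align}
\label{eq-all}
\Lall(t)^2\ge\frac{t^2}{t^2+1}+\frac{\gamma}{t^2+1}\cdot\frac{1+\log(1/\tau)}{(1+\eta(\tau))^2}.
\end{align}
In particular, $\Lall(t)>\Loff(t)$ whenever $\gamma\le1$ and $t\ge5$. For fixed $\gamma<1$, as $t\to\infty$,
\begin{align}
\label{eq-second}
\Lall(t)^2=1+(2\gamma+o(1))\frac{\log t}{t^2}.
\end{align}
\end{thm}

\begin{rmk}
For $\gamma<1$ we have $\Loff(t)^2=1+O(t^{-2})$ and $\Lon(t)^2=1+(4\gamma+o(1))t^{-2}\log t$. At strong signal, dropping thinness therefore removes asymptotically half of the cost of working online, and no more. This also shows that thinness cannot be omitted from Theorem \ref{thm-main}(b).
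\end{rmk}

\section{Proofs}
\label{sec-proofs}

\subsection{The running principal components}

Consider first the Gaussian model with $r=1$. Let $\alpha=t^2/(1+t^2)$, and let $\F_\tau$ be generated by the seed and the $Y_j$ with $j\le\tau n$. For $\tau>\tau_*$ define
\begin{align}
\e(\tau)=\u-\la\u,\hu_1(\tau)\ra\hu_1(\tau),
\end{align}
and put $\e(0)=\u$. Then $\la\u,\e(\tau)\ra=\|\e(\tau)\|^2\to s^2(\tau)$.

Call a random vector \emph{$\tau$-tame} if it is a linear combination of a bounded number of $\F_\tau$-measurable vectors of norm $O_P(1)$, with $O_P(1)$ coefficients that may depend on $\u$. For instance, $\u-\e(\sigma)$ is $\tau$-tame when $\sigma\le\tau$. Tameness is preserved by $\F_\tau$-measurable matrices of operator norm $O_P(1)$.

\begin{lem}
\label{lem-posterior}
In the Gaussian model with $r=1$, fix $\tau>\tau_*$.
\begin{enumerate}
\item[(i)] For every $\F_\tau$-measurable matrix $\A$ with $p$ rows,
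\begin{align}
\EE\left[\|\A^T\e(\tau)\|^2\mid\F_\tau\right]\le(\eta(\tau)^2+o_P(1))\,\|\A\|_{\Fr}^2/n.
\end{align}
Hence $\|\A^T\e(\tau)\|\to0$ if $\|\A\|_{\Fr}^2=o_P(n)$, and $\la\e(\tau),\h\ra\to0$ if $\h$ is $\tau$-tame.
\item[(ii)] For $0<\sigma\le\tau$, we have $\e(\tau)^T\S_\sigma\e(\tau)\to\sigma\gamma(t^2+1)/(\tau t^4)$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $\u$, the columns are normal with inverse covariance $I-\alpha\u\u^T$. So given $\F_\tau$, the vector $\u$ has the Bingham density, proportional to $\exp(\alpha n\,\u^T\S_\tau\u/2)$ on the sphere. By symmetry under sign changes, the second moment matrix of the coordinates $x_l=\la\u,\hu_l(\tau)\ra$ is diagonal. For (i) it is enough to bound $\EE[x_l^2\mid\F_\tau]$ uniformly in $l\ge2$.

Let $a_l=\alpha n(\lambda_1(\tau)-\lambda_l(\tau))$, and write $(x_1,x_l)=\rho(\cos\phi,\sin\phi)$. Given $\F_\tau$ and the other coordinates, $\phi$ has density proportional to $\exp(-a_l\rho^2\sin^2\phi/2)$. Thus
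\begin{align}
a_l\,\EE[x_l^2\mid\F_\tau]=\EE[\chi(a_l\rho^2)\mid\F_\tau],\qquad
\chi(\beta)=\frac{\int_0^{2\pi}\beta\sin^2\phi\ e^{-\beta\sin^2\phi/2}\,d\phi}{\int_0^{2\pi}e^{-\beta\sin^2\phi/2}\,d\phi}.
\end{align}
The function $\chi$ is continuous on $[0,\infty)$ and tends to $1$ by Laplace's method, so it is bounded. By Proposition \ref{prop-spiked}, $a_2/n\to\eta(\tau)^{-2}$ and $a_l\rho^2\ge a_2x_1^2\to\infty$. The conditional expectation of $\sup_{\beta\ge a_2x_1^2}|\chi(\beta)-1|$ does not depend on $l$, and tends to zero in $L^1$. This proves (i).

For $\sigma=\tau$, part (ii) follows from
\begin{align}
\e(\tau)^T\S_\tau\e(\tau)=\u^T\S_\tau\u-x_1^2\lambda_1(\tau)\to\tau(1+t^2)-(\tau-\tau_*)(1+t^2).
\end{align}
Given $\u$, multiplying $[Y_1,\dots,Y_{\lfloor\tau n\rfloor}]$ on the right by an orthogonal matrix preserves its law and does not change $\e(\tau)$. The vector $(\la Y_j,\e(\tau)\ra)_{j\le\tau n}$ therefore has a uniformly distributed direction. Its first $\lfloor\sigma n\rfloor$ entries carry a fraction $\sigma/\tau+o_P(1)$ of its squared norm.
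\end{proof}

We return to the general model. Related overlaps between a random matrix and its submatrices are studied in \cite{attal1}, \cite{attal2}; we include a proof of the version we need.

\begin{lem}
\label{lem-overlap}
Let $\tau\le\tau'$, with $\tau t_k^4>\gamma$ and $\tau't_l^4>\gamma$. Choose signs so that $\la\hu_k(\tau),\u_k\ra\ge0$ and $\la\hu_l(\tau'),\u_l\ra\ge0$. Then $\la\hu_k(\tau),\hu_l(\tau')\ra$ converges to $c_k(\tau)/c_k(\tau')$ if $k=l$, and to $0$ otherwise.
\end{lem}

\begin{proof}
In the Gaussian model with $r=1$, the claim is equivalent to $\la\hu_1(\tau),\e(\tau')\ra\to0$, which holds by Lemma \ref{lem-posterior}(i). We reduce to this case.

Let $\Gamma$ be the $(p-r)$-by-$n$ matrix of coordinates of $\Y$ orthogonal to $\u_1,\dots,\u_r$. It is pure noise, independent of the vectors $\y_k=\Y^T\u_k$. Let $\Q_\tau$ be the projection onto the first $\lfloor\tau n\rfloor$ coordinates; if $\tau'>1$, append the additional columns to $\Y$. The limit $\bar\lambda$ of $\lambda_k(\tau)$ exceeds the limit $(\sqrt\tau+\sqrt\gamma)^2$ of $\|\Gamma\Q_\tau\Gamma^T\|_{\op}$. Projecting the eigenvalue equation and using Proposition \ref{prop-spiked}, the part of $\hu_k(\tau)$ orthogonal to $\u_1,\dots,\u_r$ is
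\begin{align}
c_k(\tau)\,(\bar\lambda-\Gamma\Q_\tau\Gamma^T)^{-1}\Gamma\Q_\tau\y_k+o_P(1).
\end{align}
The inner product in the lemma is thus $\delta_{kl}c_k(\tau)c_k(\tau')+\y_k^T\A\y_l+o_P(1)$, where $\A$ is a function of $\Gamma,t_k,t_l,\tau,\tau'$ with $\|\A\|_{\op}=O_P(1)$. Given $\Gamma$, the form $\y_k^T\A\y_l$ has mean $\delta_{kl}(1+t_k^2)\operatorname{tr}\A/n$ and variance $O(\|\A\|_{\op}^2/n)$.

This settles $k\ne l$. For $k=l$, the inner product is within $o_P(1)$ of a function of $\Gamma$ that involves neither the law of the $z_{jk}$ nor the other components. It therefore has the same limit as in the rank one Gaussian model of dimension $p-r+1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-estimator} and Theorem \ref{thm-main}(a)}
\label{proof-upper}

We compute an approximate SVD of the error. For later use we allow any disjoint deterministic intervals $I_i\subset(\theta_i,1]$ in place of \eqref{eq-intervals}. For each estimated component, flip the signs of $\u$ and $(z_j)$ together if needed, so that $\la\u,\hu(\theta_1)\ra\ge0$. Let $\v=(z_j)_{j\le n}/\sqrt n$. Let $\v_i$ have entries $\hat z_j/\sqrt n$ where $(j-1)/n\in I_i$, and zeros elsewhere. With $\v_0=\v-\sum_{i\ge1}\v_i$ and $\w_0=0$, the component contributes
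\begin{align}
\label{eq-svd}
t\sum_{i=0}^m(\u-\w_i)\v_i^T
\end{align}
to $\X-\hX$.

\begin{lem}
\label{lem-svd}
The vectors $\u-\w_i$, taken over all $i$ and all components, are asymptotically orthogonal. So are the vectors $\v_i$. For $i\ge1$, with $\nu_i=\int_{I_i}\tilde c^2$,
\begin{align}
\|\u-\w_i\|^2\to\frac1{J_i-J_{i-1}},\qquad\|\v_i\|^2\to\nu_i,\qquad\|\v_0\|^2\to1-\sum_{l\ge1}\nu_l.
\end{align}
\end{lem}

\begin{proof}
By Lemma \ref{lem-overlap}, our sign convention gives $\la\hu(\tau),\u\ra\to c(\tau)$ for each $\tau\ge\theta_1$. Put $\f_i=\u-\bb_i$. The same lemma gives $\la\f_l,\f_i\ra\to1/J_i$ for $l\le i$, and asymptotic orthogonality between different components. Hence $J_i\f_i-J_{i-1}\f_{i-1}$ is asymptotically orthogonal to $\f_0,\dots,\f_{i-1}$, and its squared norm tends to $J_i-J_{i-1}$. This vector equals $(J_i-J_{i-1})(\u-\w_i)$, which proves the claims about the left vectors.

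For the right vectors, condition on the $\u_k$ and on the first $j-1=\lfloor\tau n\rfloor$ columns, where $\tau>\theta_1$. By Proposition \ref{prop-spiked} and \eqref{eq-cc}, the conditional means of $\hat z_j^2$ and $\hat z_jz_j$ both tend to $\tilde c^2(\tau)$. The conditional mean of $\hat z_j$ times a true or estimated score of another component tends to $0$. These means are uniformly bounded, so their averages over an interval converge by dominated convergence. The products differ from their conditional means by martingale differences of bounded variance, whose averages tend to zero. Thus $\|\v_i\|^2$ and $\la\v_i,\v\ra$ both tend to $\nu_i$, and inner products between components tend to $0$. Since $\|\v\|\to1$ and $\v_1,\dots,\v_m$ have disjoint supports, the claims follow.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop-estimator}}

We have $N'=\tilde c^2$ and $N(0)\le\mu\le N(1)=1\le\mu J_m$. The intervals \eqref{eq-intervals} therefore satisfy $\nu_i\le\mu(J_i-J_{i-1})$ and $\sum_i\nu_i=1-\mu$. By Lemma \ref{lem-svd}, each term of \eqref{eq-svd} has limiting norm at most $t\sqrt\mu$, with equality for $i=0$. By the asymptotic orthogonality, the limiting loss is the largest of these norms over all components. \qed

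\subsubsection{Proof of Theorem \ref{thm-main}(a)}

Suppose $\tau_*<1$ and let $\mu_*=\Lon(t)^2/t^2=\max\{s^2(1),N(0)\}$. On $[\tau_*,1]$, $N$ is convex and $1/s^2$ is affine. So $N-\mu_*/s^2$ is convex there, and it is nonpositive at both endpoints. Both $N$ and $s$ are constant on $[0,\tau_*]$. Therefore
\begin{align}
\label{eq-endpoints}
s^2(\tau)N(\tau)\le\mu_*,\qquad0\le\tau\le1.
\end{align}

For each $k$, let $\theta_1$ be the first of the times $1/M,\dots,(M-1)/M$ at which $\lambda_k(\tau)>(\sqrt\tau+\sqrt\gamma)^2+M^{-2}$. If there is none, omit the component. Otherwise, use $\theta_1$ and all later times in the list as update times. Replace $t$ by the solution $\hat t>(\gamma/\theta_1)^{1/4}$ of $\lambda_k(\theta_1)=(1+\hat t^{\,2})(\theta_1+\gamma/\hat t^{\,2})$. The component outputs zero up to time $\theta_1$, so the estimator is online. Its rank is at most $rM$.

By Proposition \ref{prop-spiked}, whp each component is either omitted or has $\theta_1>\tau_*$. There are finitely many possible values of $\theta_1$, so we may analyze each as if it were deterministic. For each such value, $\hat t\to t$. Replacing $t$ by $\hat t$ changes the coefficients in \eqref{eq-wz} by $o_P(1)$, uniformly in $j$. It moves the endpoints of the $I_i$ by $o_P(1)$, since $N$ is strictly increasing on $[\theta_1,1]$. The variables $\la\hu((j-1)/n),Y_j\ra$ have bounded fourth moments, so by Cauchy--Schwarz $\hX$ changes by $o_P(1)$ in Frobenius norm. Proposition \ref{prop-estimator} thus applies.

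If $\tau_*\ge1$, the component is omitted whp and contributes $t=\Lon(t)$. If $\tau_*<1$ and $M$ is large, \eqref{eq-lambda} shows that $\theta_1\le\tau_*+C'/M$ whp, for some $C'=C'(\gamma,t)\ge1$. Since $N$ is $1$-Lipschitz and $N(\tau_*)=N(0)$, \eqref{eq-endpoints} gives $\mu\le\mu_*+C'/M$. This proves the claim for large $M$. Since $\mu\le1$ always, enlarging $C$ covers the remaining $M$. \qed

\subsection{Proof of Theorem \ref{thm-main}(b)}
\label{proof-lower}

We make two reductions. First, fix $k$ and reveal the $\u_l$ with $l\ne k$. The coordinates of the data along these vectors are independent of the other coordinates and of component $k$, and can be absorbed into the seed. Projecting the output onto their orthogonal complement does not increase its loss, rank or Frobenius norm. What remains is the rank one Gaussian model in dimension $p-r+1$, so we may assume $r=1$.

Second, make the estimator output zeros from the first column at which its operator norm would exceed $2t+1$. If this happens, the original loss is at least $t+1-o_P(1)$, which is more than we need to prove. We may therefore assume $\|\hX\|_{\op}\le2t+1$. Thinness then gives $\|\hX\|_{\Fr}^2=o_P(n)$.

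Write $\X=t\u\v^T$ and $\E=\X-\hX$. Given $\u$ and $Y_j$, the variable $tz_j$ is normal with mean $\alpha\la\u,Y_j\ra$ and variance $\alpha$. Hence
\begin{align}
\label{eq-xi}
t\v=\alpha\Y^T\u+\sqrt\alpha\,\xi,
\end{align}
where $\xi\sim N(0,I_n/n)$ is independent of $\u$, $\Y$ and the seed.

When $\tau_*<1$, a \emph{grid} consists of $\tau_0=0$ and times $\tau_*<\tau_1<\dots<\tau_K=1$. To refine it means to let $\tau_1-\tau_*$ and all later gaps tend to zero. Let $\Delta_i=\tau_i-\tau_{i-1}$, and let $\D_i=\Q_{\tau_i}-\Q_{\tau_{i-1}}$ select the $i$th block of columns. By Lemma \ref{lem-posterior}(ii), the vectors $\g_i=\alpha\D_i\Y^T\e(\tau_i)$ satisfy
\begin{align}
\label{eq-g}
\|\g_i\|^2\to\frac{\gamma\Delta_i}{\tau_i(t^2+1)}.
\end{align}
All three of our lower bounds use the next lemma.

\begin{lem}
\label{lem-block}
Let $\hX$ be online, with bounded operator norm. For $i\ge1$ and $0\le l\le i$,
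\begin{align}
\label{eq-block}
\|\D_i\E^T\e(\tau_l)\|^2\ge s^4(\tau_l)\,\alpha\Delta_i+\|s^2(\tau_l)\g_i-\D_i\hX^T\e(\tau_i)\|^2-o_P(1).
\end{align}
If $\hX$ is thin, the right side converges to $t^2s^4(\tau_l)\,\tilde s^2(\tau_i)\Delta_i$.
\end{lem}

\begin{proof}
Both $\u$ and $\e(\tau_l)$ differ from $\e(\tau_i)$ by $\tau_i$-tame vectors. The matrix $\Y\D_i$ is $\F_{\tau_i}$-measurable, and so is $\hX\D_i$ because the estimator is online. By \eqref{eq-xi},
\begin{align}
\D_i\E^T\e(\tau_l)=s^2(\tau_l)\sqrt\alpha\,\D_i\xi+\A^T\e(\tau_i)+\h+o_P(1),
\end{align}
where $\A=(s^2(\tau_l)\alpha\Y-\hX)\D_i$ and $\h$ is $\tau_i$-tame. The first term is asymptotically orthogonal to the next two, because $\xi$ is independent of them. Also $\la\A^T\e(\tau_i),\h\ra=\la\e(\tau_i),\A\h\ra\to0$ by Lemma \ref{lem-posterior}(i). Dropping $\|\h\|^2$ gives \eqref{eq-block}.

If $\hX$ is thin, Lemma \ref{lem-posterior}(i) gives $\|\D_i\hX^T\e(\tau_i)\|\to0$. The last claim then follows from \eqref{eq-g} and \eqref{eq-sines}.
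\end{proof}

To prove the theorem, take $\tau\ge1$ with $\tau>\tau_*$. All of $\hX$ is $\F_\tau$-measurable, so $\|\hX^T\e(\tau)\|\to0$. Therefore
\begin{align}
\|\E\|_{\op}\ge\|\E^T\e(\tau)\|/\|\e(\tau)\|\to t\,s(\tau).
\end{align}
If $\tau_*\ge1$, letting $\tau\downarrow\tau_*$ gives the bound $t=\Lon(t)$. If $\tau_*<1$, taking $\tau=1$ gives the bound $t\,s(1)$. In this case Lemma \ref{lem-block} with $l=0$ also gives
\begin{align}
\|\E\|_{\op}^2\ge\|\E^T\u\|^2\ge t^2\sum_{i=1}^K\tilde s^2(\tau_i)\Delta_i-o_P(1).
\end{align}
As the grid is refined, the sum tends to $\int_0^1\tilde s^2$. \qed

\subsection{Proof of Proposition \ref{prop-compare}}

Write $g=\sqrt\gamma$ and $t^2=ge^y$, with $y>0$. Let $A=t^2s^2(1)$, $B=t^2\tilde s^2(1)$ and $B'=t^2N(0)$. Then $\Loff^2=\max\{A,B\}$ and $\Lon^2=\max\{A,B'\}$, and
\begin{align}
A-B=\frac{(\gamma-1)(t^4-\gamma)}{(t^2+1)(t^2+\gamma)},\qquad B'-B=\frac{2\gamma y}{t^2+1}>0.
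\end{align}
So $\Lon\ge\Loff$, with equality exactly when $A\ge B'$. This says that the left side of \eqref{eq-threshold} is at least the right side, or equivalently
\begin{align}
\left(1-\frac1\gamma\right)\frac{\sinh y}{y}\ge\frac1g+e^{-y}.
\end{align}
This never holds if $\gamma\le1$. If $\gamma>1$, it fails near $y=0$, the left side increases to infinity, and the right side decreases. The first claim follows.

Now fix $y$. The squared ratio of the losses is the larger of $1$ and $B'/\max\{A,B\}$. For $g\le1$ the latter is $B'/B=1+2y/(1+e^y/g)$, which increases with $g$. For $g\ge1$ it is
\begin{align}
\frac{B'}{A}=\frac{e^y+g(1+2y)}{ge^y+1}\cdot\frac{e^y+g}{ge^y+1}.
\end{align}
Both factors decrease with $g$, since $1<1+2y<e^{2y}$. The maximum is thus at $g=1$, where the value is $1+2y/(1+e^y)$. This is largest when $(y-1)e^y=1$, that is, at $y=1+\omega$, where it equals $1+2\omega$. \qed

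\subsection{Proof of Theorem \ref{thm-rank}}

The function $\mu(\theta)$ is continuous, and it does not change when update times below $\tau_*$ are moved to $\tau_*$. Its minimum is therefore approached by sequences $\tau_*<\theta_1<\dots<\theta_m<1$. Proposition \ref{prop-estimator} gives the upper bound.

For the lower bound, assume as before that $\|\hX\|_{\op}\le2t+1$. Let $T_1\le\dots\le T_m$ be the times $j/n$ at which the span of the output columns grows, padded with ones if there are fewer than $m$. Put $T_0=0$ and $T_{m+1}=1$. By the definition of $\L_m$, there is a random index $l$ with
\begin{align}
\label{eq-pigeon}
t^2s^2(T_l)N(T_{l+1})\ge\L_m(t)^2.
\end{align}
Fix a grid. Let $a$ be the first positive grid point with $a\ge T_l$. Let $a'$ be the larger of $a$ and the last grid point strictly below $T_{l+1}$. The output columns up to time $a'$ lie in the span of those up to time $a$.

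For each fixed value of $a$, the projection $\Pi$ onto this span is $\F_a$-measurable and has rank at most $m$. Hence $\|\Pi\e(a)\|\to0$ by Lemma \ref{lem-posterior}(i). The first $\lfloor a'n\rfloor$ entries of $\E^T\e(a)$ thus have squared norm $t^2s^4(a)a'+o_P(1)$. Lemma \ref{lem-block} bounds the later blocks. These estimates hold simultaneously for the finitely many possible pairs $(a,a')$, and so
\begin{align}
\|\E\|_{\op}^2\ge t^2s^2(a)\Big(a'+\sum_{i:\,\tau_i>a'}\tilde s^2(\tau_i)\Delta_i\Big)-o_P(1).
\end{align}
As the grid is refined, the bracket approaches $N(a')$, while $s^2(T_l)-s^2(a)$ and $(T_{l+1}-a')_+$ tend to zero, all uniformly. With \eqref{eq-pigeon}, this proves the lower bound.

To prove \eqref{eq-rank}, let $\phi_i=\theta_i+\gamma/t^2$. By \eqref{eq-sines}, $t^2s^2(\theta_i)\ge\gamma/\phi_i$. Also $N(\theta_{i+1})\ge\theta_{i+1}\ge\phi_{i+1}-\phi_i$. Hence $t^2\mu\ge\gamma(\max_i\phi_{i+1}/\phi_i-1)$. The $m+1$ ratios have product $1+t^2/\gamma$, which gives \eqref{eq-rank}.

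Finally, let $\rho=(t^2/\gamma)^{1/(m+1)}$ and $\theta_i=\rho^{i-m-1}$ for $i\ge1$. As $t\to\infty$, we have $t^2\theta_1=\gamma\rho\to\infty$ and $t^2N(0)\to1$. Since $\tau\le N(\tau)\le\tau+N(0)$, it follows that $N(\theta_i)\sim\theta_i$ for $i\ge1$. Also $t^2s^2(\theta_i)\sim\gamma/\theta_i$. Every term in \eqref{eq-mu} is then asymptotic to $\gamma\rho/t^2$, which matches \eqref{eq-rank}. \qed

\subsection{Proof of Theorem \ref{thm-all}}

\subsubsection{The lower bound}

Suppose an online estimator has loss at most $L$ whp, and put $\delta=L^2-\alpha$. The zero estimator shows that $\Lall(t)\le t$. We may thus assume $L<t+1$ and, as before, $\|\hX\|_{\op}\le2t+1$.

By \eqref{eq-xi}, $\E\xi=\sqrt\alpha\,\u-\hX\xi+o_P(1)$. Since $\xi$ is independent of $\u$ and $\hX$, we get $\|\E\xi\|^2=\alpha+\|\hX\|_{\Fr}^2/n+o_P(1)$. As $\|\xi\|\to1$, it follows that $\delta\ge0$ and
\begin{align}
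\label{eq-budget}
\|\hX\|_{\Fr}^2/n\le\delta+o_P(1).
\end{align}
This bound takes the place of thinness.

Take a grid with $\tau_1=\tau$, and let $Z=\sum_i\|\D_i\hX^T\e(\tau_i)\|^2$. Apply Lemma \ref{lem-posterior}(i) to each term, using $\eta(\tau_i)\le\eta(\tau)$ and \eqref{eq-budget}. Since $Z$ and $\|\hX\|_{\Fr}^2/n$ are bounded, we obtain $\limsup\EE Z\le\eta(\tau)^2\delta$.

On the other hand, summing \eqref{eq-block} over $i$ with $l=0$ gives $\sum_i\|\g_i-\D_i\hX^T\e(\tau_i)\|^2\le\delta+o_P(1)$. By the triangle inequality, $\sqrt Z\ge(\sum_i\|\g_i\|^2)^{1/2}-\sqrt\delta-o_P(1)$. Combining the two bounds on $Z$ with \eqref{eq-g} yields
\begin{align}
(1+\eta(\tau))^2\,\delta\ge\frac{\gamma}{t^2+1}\sum_{i=1}^K\frac{\Delta_i}{\tau_i}.
\end{align}
As the gaps after $\tau_1$ shrink, the sum tends to $1+\log(1/\tau)$. This proves \eqref{eq-all}.

If $\gamma\le1$, then $\Loff(t)^2=(t^2+\gamma)/(t^2+1)$. If also $t\ge5$, then $\eta(1/4)\le\sqrt{26}/11.5<0.45$, and $1.45^2<1+\log4$. Hence $\Lall(t)>\Loff(t)$. Taking instead $\tau=t^{-2}\log t$ makes $\eta(\tau)\to0$ as $t\to\infty$, and gives the lower bound in \eqref{eq-second}.

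\subsubsection{The upper bound}

Let $\gamma<1$ and let $t$ be large. Take equally spaced times $t^{-2}=\theta_1<\dots<\theta_{m+1}=1$, with step $\Delta\le t^{-4}$. Up to time $\theta_1$, output the raw column $Y_j$. After that, use \eqref{eq-wz} with $I_1=\emptyset$ and $I_i=(\theta_i,\theta_{i+1}]$ for $2\le i\le m$. With $\Q=\Q_{\theta_1}$, the error is
\begin{align}
\E=-\G\Q+\E_0,\qquad\E_0=t\u(\v_0-\Q\v)^T+t\sum_{i\ge2}(\u-\w_i)\v_i^T.
\end{align}
The matrices $\G\Q$ and $\E_0$ occupy disjoint sets of columns.

By Lemma \ref{lem-svd}, the terms of $\E_0$ are asymptotically orthogonal on both sides. The first has limiting squared norm
\begin{align}
t^2\Delta+t^2\int_{\theta_2}^1\tilde s^2\le\Lambda,\qquad\text{where }\Lambda=1+\frac{1+2\gamma\log t}{t^2}.
\end{align}
Each other term has limiting squared norm at most $\gamma$, because $\tilde c^2\le\alpha$ and $J_i-J_{i-1}=\alpha t^2\Delta/\gamma$. Thus $\|\E_0\|_{\op}^2\le\Lambda+o_P(1)$.

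Next we bound $\Q\G^T\E_0$. Let $\dd_i=\e(\theta_i)-\e(\theta_{i+1})$ for $1\le i<m$, and let $\dd_m=\e(\theta_m)$. For $l<i$, both $\dd_l$ and $\S_{\theta_1}\dd_l$ are $\theta_i$-tame. By Lemma \ref{lem-posterior}(i), the $\dd_i$ are asymptotically orthogonal for the Euclidean inner product and for the form $\S_{\theta_1}$. The limiting squared lengths of $\e(\tau)$ for these two forms are $s^2(\tau)$ and, by Lemma \ref{lem-posterior}(ii), $q(\tau)=\gamma(t^2+1)/(\tau t^6)$. For $\tau\ge t^{-2}$,
\begin{align}
\frac{q}{s^2}=\frac1{t^2}\left(1+\frac{\gamma}{\tau t^2}\right)\le\frac2{t^2},\qquad
\frac{q'}{(s^2)'}=\frac1{t^2}\left(1+\frac{\gamma}{\tau t^2}\right)^2\le\frac4{t^2}.
\end{align}
The first ratio controls $\dd_m$, and the second controls the other $\dd_i$. So $\|\Q\Y^T\f\|^2\le4t^{-2}+o_P(1)$, uniformly over unit vectors $\f$ in the span of the $\dd_i$.

For $i\ge2$, the vector $\u-\w_i$ is within $o_P(1)$ of this span. It is also asymptotically orthogonal to $\u$, so $\Q\G^T$ and $\Q\Y^T$ agree on it up to $o_P(1)$. Finally, $\|\Q\G^T\u\|^2\to t^{-2}$. Together these give $\|\Q\G^T\E_0\|_{\op}^2\le5t^{-2}\Lambda+o_P(1)$.

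Since $\|\G\Q\|_{\op}\to\sqrt\gamma+1/t<1$, bounding the $2$-by-$2$ block matrix $\E^T\E$ by the matrix of its block norms gives
\begin{align}
\|\E\|_{\op}^2\le\Lambda+\frac{5t^{-2}\Lambda}{\Lambda-(\sqrt\gamma+1/t)^2}+o_P(1).
\end{align}
Hence $\Lall(t)^2\le1+2\gamma t^{-2}\log t+O(t^{-2})$, which completes the proof of \eqref{eq-second}. \qed

\section{Conclusion}
\label{sec-conclusion}

We have determined how much of the guarantee in \cite{leeb} survives when each column must be denoised on arrival. Among thin estimators in the Gaussian model, the optimal loss is given by Theorem \ref{thm-main}. It equals the offline loss for tall matrices with strong enough components, and never exceeds it by more than $25\%$ (Proposition \ref{prop-compare}). For a rank one signal we also found the exact cost of a rank constraint (Theorem \ref{thm-rank}), and showed that for $\gamma\le1$ and $t\ge5$ the gap persists for all online estimators (Theorem \ref{thm-all}). We have not determined the unrestricted loss $\Lall(t)$ at fixed $t$.

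\begin{thebibliography}{99}

\bibitem{arveson}
W.~Arveson. Interpolation problems in nest algebras. {\em Journal of Functional Analysis}, 20:208--233, 1975.

\bibitem{attal1}
E.~Attal and R.~Allez. Interlacing eigenvectors of large Gaussian matrices. {\em arXiv:2409.17086}, 2024.

\bibitem{attal2}
E.~Attal and R.~Allez. Eigenvector overlaps of random covariance matrices and their submatrices. {\em arXiv:2501.08768}, 2025.

\bibitem{benaych}
F.~Benaych-Georges and R.~R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. {\em Journal of Multivariate Analysis}, 111:120--135, 2012.

\bibitem{boutsidis}
C.~Boutsidis, D.~Garber, Z.~Karnin, and E.~Liberty. Online principal components analysis. In {\em ACM-SIAM Symposium on Discrete Algorithms}, 2015.

\bibitem{dey}
A.~Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. {\em arXiv:2607.23914}, 2026.

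\bibitem{dobriban}
E.~Dobriban, W.~Leeb, and A.~Singer. Optimal prediction in the linearly transformed spiked model. {\em Annals of Statistics}, 48(1):491--513, 2020.

\bibitem{moses}
A.~Eftekhari, R.~A. Hauser, and A.~Grammenos. MOSES: A streaming algorithm for linear dimensionality reduction. {\em arXiv:1806.01304}, 2018.

\bibitem{gavish}
M.~Gavish and D.~L. Donoho. Optimal shrinkage of singular values. {\em IEEE Transactions on Information Theory}, 63(4):2137--2152, 2017.

\bibitem{hassibi}
B.~Hassibi, A.~H. Sayed, and T.~Kailath. $H^\infty$ optimality of the LMS algorithm. {\em IEEE Transactions on Signal Processing}, 44(2):267--280, 1996.

\bibitem{johnstone}
I.~M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. {\em Annals of Statistics}, 29(2):295--327, 2001.

\bibitem{karnin}
Z.~Karnin and E.~Liberty. Online PCA with spectral bounds. In {\em Conference on Learning Theory}, 2015.

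\bibitem{leeb}
W.~Leeb. Optimal singular value shrinkage for operator norm loss. {\em arXiv:2005.11807}, 2020.

\bibitem{miolane}
L.~Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. {\em arXiv:1702.00473}, 2017.

\bibitem{nadakuditi}
R.~R. Nadakuditi. OptShrink: An algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. {\em IEEE Transactions on Information Theory}, 60(5):3002--3018, 2014.

\bibitem{parrott}
S.~Parrott. On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem. {\em Journal of Functional Analysis}, 30:311--328, 1978.

\bibitem{paul}
D.~Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. {\em Statistica Sinica}, 17(4):1617--1642, 2007.

\bibitem{shabalin}
A.~A. Shabalin and A.~B. Nobel. Reconstruction of a low-rank matrix in the presence of Gaussian noise. {\em Journal of Multivariate Analysis}, 118:67--76, 2013.

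\end{thebibliography}

\end{document}
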